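# A Tight Limit on the Adaptation Speed of Causal Models under Every Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Priol et al. (2021) showed that a causal model built from logit tables can start farther from its optimum than the anticausal model after an intervention. We ask whether a better parametrization of the mechanisms can make the causal model the fastest to adapt. We consider $n$ variables with $K$ values each, and study the learning curves of SGD for small interventions and small steps. For every parametrization of the mechanisms, there is an intervention on a single mechanism to which a wrong causal order adapts $\Omega(K^{n/2})$ times faster than the true order. The wrong model removes 99% of its excess loss, while the true model, given that much more time, removes at most 1%. We construct a parametrization that matches this bound up to a constant. With two variables, the optimal factor is $\Theta(K)$ and logit tables already attain it. Moreover, any parametrization that avoids this factor on the cause loses an unbounded factor on the effect. For multivariate normal variables, no finite factor is achievable.

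## 1 INTRODUCTION

A causal model splits a distribution into mechanisms, and an intervention replaces one of them. A model with the right causal order then has one module to repair, while a model with a wrong order may have to repair all of them. Bengio et al. (2020) turned this observation into a criterion for causal discovery: prefer the model that adapts fastest under gradient descent.

Le Priol et al. (2021) analyzed this criterion for a cause and an effect with $K$ values each, parametrized by tables of logits. Their proxy for adaptation time is the squared distance $\delta$ between the parameters before and after the intervention. They proved that $\delta_{\text{anticausal}}\ge K\delta_{\text{causal}}$ after an intervention on the cause. After an intervention on the effect, the comparison can be reversed by the same factor.

Both factors arise because a table stores $K$ copies of the same change. One may hope that shared biases, another link function or a neural network would remove the counterexample. For the distance this hope is largely justified, since a simple parametrization reduces the adverse factor from $K$ to $2$ (Section 4). This leaves the question of the speed itself:

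*How close can a parametrization come to making the causal model the fastest on every intervention?*

**Contributions.** We answer this question up to constants, for any number $n$ of categorical variables, in the regime of small interventions and small steps.

- Every parametrization of the mechanisms loses a factor $\Omega(K^{n/2})$ to a wrong order. Either this happens on an intervention on the cause, or the factor is unbounded on interventions on the effect (Theorem 1).
- The bound persists for the initial slope of the learning curve when the learning rate of each mechanism is tuned to the whole reference distribution (Theorem 2).
- An explicit parametrization never loses more than $O(K^{n/2})$. Logit tables are optimal for $n=2$, but they lose $\Omega(K^{n-1})$ in general (Theorem 3).
- For normal variables, every parametrization loses an unbounded factor (Proposition 2).

## 2 RELATED WORK

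The closest work is Le Priol et al. (2021), whose setting we adopt. Lin et al. (2023) extend their distance computations to a model with a third, sensitive variable. Scherrer et al. (2022) study the adaptation of neural causal models empirically. Schwabe et al. (2025) show that asymmetries of the marginals can bias gradient-based causal discovery. Tamim (2026) compares the times needed to train regressions from scratch in the two directions. These works examine particular models. We know of no earlier bound on adaptation speed that holds for all parametrizations.

A parametrization induces a metric on mechanisms, which connects our question to information geometry. Chentsov (1982) characterized the Fisher metric by its invariance, and Lebanon (2005) studied the analogue for conditional models. Montúfar et al. (2014, Theorem 12) proved that no family of metrics on conditionals is invariant under all conditional embeddings. Our lower bounds are related in spirit, but they are quantitative, hold at a fixed alphabet size and concern Bayes' rule.

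Several of our tools are standard. The linearized dynamics are those of the tangent kernel (Jacot et al., 2018). The slowness of gradient descent on rare classes is well documented (Kunstner and Bach, 2025). We use the random-sign argument that separates $\ell_\infty^m$ from Euclidean space (see Tomczak-Jaegermann, 1989), and an extreme-point argument familiar from Beck and Fiala (1981).

## 3 BACKGROUND

**Reference and transfer distributions.** There are $n\ge2$ variables with $K\ge2$ values each, hence $N=K^n$ joint states. The reference $P$ is a strictly positive distribution. Each order $\pi$ of the variables factorizes $P$ into $n$ mechanisms, the $i$-th being the conditional law of the $i$-th variable given the previous ones.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. Let $U_i^\pi$ be the space of functions of the first $i$ variables that have mean zero given the first $i-1$. These spaces are orthogonal, and their sum is the space of centered functions. For $f\in U_i^\pi$ and small $\varepsilon$, the transfer distribution
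$$P_\varepsilon=(1+\varepsilon f)P$$
differs from $P$ only in mechanism $i$ of the order $\pi$. We call such a nonzero $f$ an *intervention*, and we call $\pi$ the *true order*.

**Models.** A *modular parametrization* assigns to each order $\pi$, position $i$ and positive conditional table $W$ a smooth map $\theta\mapsto W_\theta$ into conditional tables. The map is defined near $0\in\mathbb R^d$, satisfies $W_0=W$, and has a surjective derivative at $0$. Both the map and $d$ may depend on $(\pi,i,W)$ in any way, even discontinuously.

The restriction is that the module representing a mechanism does not depend on the *other* mechanisms. The definition covers logits, mean parameters, shared weights and any preconditioner computed from $W$. It covers overparametrized networks whose initial weights are determined by $W$. It also covers a separate constant learning rate for each model and mechanism, by rescaling $\theta$.

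The restriction cannot be dropped. Natural gradient (Amari, 1998) preconditions each conditional with the law of its parents, and its flow is the same for all orders.

**Adaptation.** The model with order $\pi$ is the product $P_\theta$ of its modules, which have separate parameters. It starts at $\theta^{(0)}=0$, where it equals $P$. It then runs SGD on fresh samples $Z_k\sim P_\varepsilon$:
$$\theta^{(k+1)}=\theta^{(k)}+\gamma\nabla\log P_{\theta^{(k)}}(Z_k).$$

## 4 AN OPTIMIZATION PERSPECTIVE

Define the score map $J_\pi v=v\cdot\nabla\log P_\theta|_{\theta=0}$ and the operator $H_\pi=J_\pi J_\pi^*$. The scores of mechanism $i$ span $U_i^\pi$. Hence $H_\pi$ is positive definite on centered functions and preserves each $U_i^\pi$. The *learning curve* is
$$\ell_\pi(t)=\frac{\|e^{-tH_\pi}f\|^2}{\|f\|^2}.$$

**Proposition 1.** *Fix $P,f,\pi$ and $T$. As $\varepsilon\to0$ with $\gamma=o(\varepsilon^2)$,*
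$$\frac{\mathrm{KL}(P_\varepsilon\|P_{\theta^{(\lfloor t/\gamma\rfloor)}})}{\mathrm{KL}(P_\varepsilon\|P)}\longrightarrow\ell_\pi(t)$$
*in probability, uniformly over $t\in[0,T]$.*

The proof is in Appendix A. Ratios of times are therefore ratios of numbers of SGD samples. We compare models in a demanding way.

**Definition (Reversal).** A *$(\rho,\eta)$-reversal* consists of a reference $P$, an intervention $f$ with true order $\pi$, another order $\sigma$ and a time $t>0$ such that
$$\ell_\sigma(t)\le\eta\qquad\text{and}\qquad\ell_\pi(\rho t)\ge1-\eta .$$

For small $\eta$, the wrong model has almost finished at time $t$, and the true model has barely started at time $\rho t$. A $(\rho,\eta)$-reversal gives a $(\sqrt\eta\,\rho,4\eta)$-reversal for averaged SGD (Appendix A).

**Distance and speed.** To leading order, the squared distance to the nearest optimum is $\delta=\varepsilon^2D_\pi(f)$, where
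$$D_\pi(f)=\min\{|v|^2:J_\pi v=f\}=\langle f,H_\pi^{-1}f\rangle=2\|f\|^2\int_0^\infty\ell_\pi(t)\,dt. \tag{1}$$
Thus the distance measures the area under the learning curve, which a long thin tail can dominate.

The distance is easy to repair. As a set of functions, $U_i^\pi$ depends only on mechanism $i$. We may therefore choose each module so that its score map is an isometry onto $U_i^\pi$ with the norm of $L^2(\text{uniform})$. If $f_i$ is the component of $f$ in $U_i^\sigma$, then
$$D_\sigma(f)=\sum_i\|f_i\|_{\text{unif}}^2\ge\tfrac1n\|f\|^2_{\text{unif}}=\tfrac1nD_\pi(f).$$
The true order then loses at most a factor $n$ in distance. The obstruction that follows is invisible to this proxy.

## 5 CATEGORICAL VARIABLES

### 5.1 Definitions

Let $X$ be the block of the first $\lfloor n/2\rfloor$ variables and $Y$ the block of the others. They have $M_X$ and $M_Y$ states, with $M_XM_Y=N$. Our lower bounds use only two orders. The order $\to$ lists $X$ and then $Y$, and the order $\leftarrow$ lists $Y$ and then $X$. Both keep the same order inside each block.

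An intervention is *on the cause* if it changes a mechanism in the first block of its true order. For $n=2$ these are the usual causal and anticausal models, and either direction may be the true one.

### 5.2 Speed after Intervention

**Theorem 1.** *For every $\eta\in(0,\frac14]$ there are $c_\eta>0$ and $N_\eta$ such that, when $N\ge N_\eta$, every modular parametrization has at least one of the following properties.*

*(a) There is a $(c_\eta\sqrt N,\eta)$-reversal whose intervention is on the cause.*

*(b) For every $\rho$ there is a $(\rho,\eta)$-reversal with true order $\to$, whose intervention changes the last mechanism at a single value of $X$.*

For $n=2$, the intervention in (b) changes one row of $P(y|x)$. Le Priol et al. consider such interventions in their appendix.

The proof is in Appendices B.1 and B.2. Its idea is that an effect can merge many rare values of its cause into a single, less rare value. To avoid (a), the module for the cause must keep up with a module that sees the merged values. Repeating this comparison across scales forces a marginal module to learn rare events at a rate far above their probability. A conditional module cannot follow, because it does not know which values of its parent are rare. This gives (b).

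Property (a) can be avoided. For $n=2$, parametrize each marginal so that its score map is an isometry, and use logits for the conditionals. Then $H_\sigma\preceq I$, so on the cause $\ell_\pi(t)=e^{-2t}\le\ell_\sigma(t)$. By Theorem 1, every guarantee of this kind costs an unbounded factor on the effect.

### 5.3 Tuning the Learning Rates

Now multiply the learning rate of each mechanism by a factor $\gamma_{\pi,i}(P)>0$ that may depend on the entire reference distribution. This multiplies $H_\pi$ by $\gamma_{\pi,i}(P)$ on $U_i^\pi$.

**Theorem 2.** *Suppose $M_X\ge6$. For every modular parametrization and all factors $\gamma_{\pi,i}(P)$, there are a reference, an intervention with true order $\pi$ and an order $\sigma$ such that*
$$|\ell_\sigma'(0)|\ge\frac{\sqrt N}{12}\,|\ell_\pi'(0)| .$$
*For each integer $j\ge1$, a ratio of at least $(\sqrt N/44)^{j/(j+1)}$ occurs at a reference whose probabilities are all at least $N^{-O(j)}$.*

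The proof (Appendix B.3) merges values from $X$ to $Y$ and from $Y$ to $X$ within one reference, so that the learning rates cancel.

### 5.4 An Optimal Parametrization

Consider a row $w\in\mathbb R^K$ of the reference mechanism in position $i$. Give it its own parameter $\theta\in\mathbb R^K$ and the logits
$$\log w+K^{i/4}\big(I+\sqrt K\,ww^\top\big)^{-1/2}\theta. \tag{2}$$
Ordinary logit tables use $\log w+\theta$.

**Theorem 3.** *With parametrization (2), every reference and every pair of orders satisfy*
$$H_\sigma\preceq C\,H_\pi,\qquad C=576\sqrt N .$$
*For $n=2$, logit tables satisfy the same inequality with $C=8K$. In both cases, for every $f$ and all $s,t>0$,*
$$|\ell'_\sigma(0)|\le C|\ell'_\pi(0)|,\qquad \sqrt{\ell_\pi(s)}\le\sqrt{\ell_\sigma(t)}+\sqrt{\frac{Ct}{2es}}. \tag{3}$$
*In particular, there is no $(\rho,\eta)$-reversal with $\rho\ge2C$ and $\eta\le\frac14$. For every $n$, logit tables have a $(\kappa K^{n-1},\eta)$-reversal, where $\kappa=\eta/\log(2/\eta)$.*

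The proof is in Appendix B.4. Together, the three theorems show that the best achievable worst-case factor is
$$\boxed{\Theta(K^{n/2})}$$
both for reversals at fixed $\eta$ and for initial slopes.

For two variables, the counterexample of Le Priol et al. therefore has the smallest order that any modular parametrization allows. Their logit tables fail property (b), so for large $K$ they have property (a), despite their advantage in distance on the cause.

## 6 MULTIVARIATE NORMAL VARIABLES

Let $X,Y\in\mathbb R^K$ be jointly normal and nondegenerate, with $K\ge2$. The mechanisms are now normal marginals and linear normal conditionals. We define modular parametrizations, $H_\pi$, the curves $\ell_\pi$ and reversals as before, taking $U_i^\pi$ to be the score space of mechanism $i$.

**Proposition 2.** *For every modular parametrization, all factors $\gamma_{\pi,i}(P)$, every $\eta\in(0,\frac14]$ and every $\rho$, there is a $(\rho,\eta)$-reversal. If all factors equal $1$, its intervention can be taken on the cause.*

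The proof (Appendix C) is simpler than in the categorical case. It uses a parent whose mean is far from the origin.

## Conclusion

No modular parametrization makes the causal model the fastest on all interventions. The best worst-case guarantee is a factor of order $K^{n/2}$, even though the factor in parameter distance can be reduced to $n$.

These are worst-case statements about small interventions and small steps. They do not exclude a causal advantage on average under a prior. They also do not concern statistical efficiency with a step size tuned to the intervention itself. The constant $c_\eta$ is small, and we have not tried to optimize it. We leave open whether the tuned learning rates of Theorem 2 also admit reversals of order $\sqrt N$.

## A CATEGORICAL OPTIMIZATION

**Proof of Proposition 1.** This is a standard linearization. We drop the index $\pi$. By smoothness and the Fisher information identity,
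$$\mathbb E_{P_\varepsilon}\nabla\log P_\theta=J^*(\varepsilon f-J\theta)+O(\varepsilon|\theta|+|\theta|^2).$$
By Grönwall's inequality, the gradient flow from $0$ equals $\varepsilon v(t)+O(\varepsilon^2)$ on $[0,T]$, where $v'=J^*(f-Jv)$ and $v(0)=0$. This equation gives $f-Jv(t)=e^{-tH}f$.

On a fixed ball around $0$, the stochastic gradients are bounded and Lipschitz. Stop SGD when it leaves this ball. Its accumulated noise over $T/\gamma$ steps is a martingale with second moment $O(\gamma)$. By the inequalities of Doob and Grönwall, SGD stays within $O_{\mathbb P}(\sqrt\gamma)=o_{\mathbb P}(\varepsilon)$ of the flow. In particular, it stays in the ball with probability tending to one. We conclude with the expansion
$$\mathrm{KL}(P_\varepsilon\|P_\theta)=\tfrac12\|\varepsilon f-J\theta\|^2+O\big((\varepsilon+|\theta|)^3\big).\qquad\square$$

**Averaged SGD.** For the averaged iterate, the limiting residual at time $s$ is $\frac1s\int_0^se^{-uH}f\,du$. Its norm is at least $\|e^{-sH}f\|$, because $(1-e^{-x})/x\ge e^{-x}$. If $\ell(t)\le\eta$, splitting the integral at $t$ bounds its norm at $s=t/\sqrt\eta$ by $2\sqrt\eta\|f\|$. This proves the claim in Section 4.

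All our reversals come from the next lemma. Recall that $\kappa=\eta/\log(2/\eta)$.

**Lemma 1.** *Let $f$ be an intervention with true order $\pi$ and $\langle f,H_\pi f\rangle\le\lambda\|f\|^2$. Let $F$ be spanned by eigenvectors of $H_\sigma$ with eigenvalues at least $\lambda'>0$. If $\operatorname{dist}(f,F)^2\le\frac\eta2\|f\|^2$, then $f$ gives a $(\rho,\eta)$-reversal for every $\rho\le\kappa\lambda'/\lambda$.*

*Proof.* Take $t=\log(2/\eta)/(2\lambda')$. Then $\ell_\sigma(t)\le e^{-2t\lambda'}+\eta/2=\eta$. Since $e^{-x}\ge1-x$, we also have $\ell_\pi(\rho t)\ge1-2\rho t\lambda\ge1-\eta$. $\square$

We also use the following fact. If $\Pi$ is the spectral projection of $H=JJ^*$ onto the eigenvalues below $\lambda'$, then $\|\Pi J\|_{\rm op}^2=\|\Pi H\Pi\|_{\rm op}\le\lambda'$. Hence
$$\|\Pi Jv\|^2\le\lambda'|v|^2. \tag{4}$$

## B CATEGORICAL ANALYSIS

By modularity, the restriction of $H_\to$ to centered functions of $X$ depends only on the law $p$ of $X$. We call it $H_X(p)$. We define $H_Y(q)$ from $H_\leftarrow$ in the same way.

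### B.1 Intervention on Cause

Let $\tau=\eta/16$. For a block with $M$ states, set
$$k=\lceil\tau M\rceil,\qquad r=\lfloor\tau^3M/32\rfloor,$$
with a subscript to indicate the block. Both blocks have at least $N^{1/3}$ states. We choose $N_\eta$ so that both satisfy
$$\frac{\tau^2M}{12}-1\ge\frac{\tau^2M}{16},\qquad r\ge\frac{\tau^3M}{64}\ge2,\qquad\frac{64\tau^{-3}+k}{M-2}\le2\tau,\qquad k+1<\frac M2. \tag{5}$$

Label the states of a block $0,\dots,M-1$. For $0<\alpha<1/(M-1)$, consider the law that gives mass $\alpha$ to each nonzero state and the remaining mass to $0$. We call it $p_\alpha$ for $X$ and $q_\alpha$ for $Y$.

Let $\lambda_X(\alpha)$ be the $k_X$-th smallest eigenvalue of $H_X(p_\alpha)$, and define $\lambda_Y(\beta)$ likewise. Let $F_\beta$ be the span of an orthonormal eigenbasis of $H_Y(q_\beta)$ with its $k_Y-1$ lowest vectors removed. The eigenvalues on $F_\beta$ are at least $\lambda_Y(\beta)$. Counting the constants, $F_\beta$ has codimension $k_Y$ in $L^2(q_\beta)$.

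**Lemma 2.** *Let $\beta=r_X\alpha\le1/N$. Some intervention on the cause gives a $(\kappa\lambda_Y(\beta)/\lambda_X(\alpha),\eta)$-reversal. The same holds with $X$ and $Y$ exchanged.*

*Proof.* Write $M,k,r$ for $M_X,k_X,r_X$, and let $a$ be the number of variables in $X$.

*Step 1: a slow intervention spread over many states.* Choose an orthonormal eigenbasis of $H_X(p_\alpha)$ in which each vector lies in some $U_i^\to$. Among its $k$ lowest vectors, let $k^*$ be the largest number that lie in a common $U_i^\to$. Since $\dim U_i^\to\le2^{i-a}M$,
$$k\le\sum_{i\le a}\min(k^*,2^{i-a}M)\le\sqrt{k^*M}\sum_{l\ge0}2^{-l/2}\le\sqrt{12k^*M}.$$
So $k^*\ge\tau^2M/12$.

In the span of these $k^*$ vectors, let $S$ be the subspace of functions that vanish at state $0$. By (5), its dimension $d$ is at least $\tau^2M/16$. Let $f$ be an extreme point of $S\cap[-1,1]^M$. At least $d$ coordinates of $f$ equal $\pm1$. Otherwise some nonzero vector of $S$ would vanish on all such coordinates, and $f$ would not be extreme. Thus $f$ is an intervention on the cause with
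$$\|f\|^2\ge d\alpha,\qquad\langle f,H_\to f\rangle\le\lambda_X(\alpha)\|f\|^2 .$$

*Step 2: merging states.* Sort the nonzero states by the value of $f$. Cut them into $L=\lfloor(M-1)/r\rfloor\le64\tau^{-3}$ consecutive groups of size $r$, with fewer than $r$ states left over. Let $g_l$ be the mean of $f$ on group $l$. Let $\bar f$ equal $g_l$ on group $l$ and $0$ elsewhere, so that $\|\bar f\|\le\|f\|$.

The oscillations of $f$ on the groups sum to at most $2$, and a variance is at most a quarter of the squared oscillation. So the groups contribute at most $r\alpha$ to $\|f-\bar f\|^2$. The leftover states also contribute at most $r\alpha$. Hence
$$\|f-\bar f\|^2\le2r\alpha\le\tau\|f\|^2 .$$

*Step 3: placing the groups where $Y$ is fast.* Let $\phi$ be a uniformly random injection of $\{1,\dots,L\}$ into the nonzero states of $Y$. Set $b=\sum_lg_l\mathbf 1_{\phi(l)}$. Since $\beta=r\alpha$, its norm in $L^2(q_\beta)$ equals $\|\bar f\|$.

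In the orthonormal system $(\mathbf 1_y/\sqrt\beta)_{y\ne0}$, the second-moment matrix of $b$ is invariant under permutations. Its eigenvalue along the all-ones vector is at most $L\|f\|^2/(M_Y-1)$, by Cauchy–Schwarz. Its other $M_Y-2$ eigenvalues are equal, so each is at most $\|f\|^2/(M_Y-2)$. Therefore
$$\mathbb E\operatorname{dist}(b,F_\beta)^2\le\frac{L+k_Y}{M_Y-2}\|f\|^2\le2\tau\|f\|^2 .$$
Fix an injection $\phi$ for which $\operatorname{dist}(b,F_\beta)^2\le2\tau\|f\|^2$.

*Step 4: the reference.* Group $l$ and state $\phi(l)$ both have mass $\beta$. So there is a coupling $P^0$ of $p_\alpha$ and $q_\beta$ under which $Y=\phi(l)$ exactly when $X$ is in group $l$. Under $P^0$ we have $b(Y)=\bar f(X)$.

The law $P=(1-\xi)P^0+\xi\,p_\alpha\otimes q_\beta$ is positive and has the same marginals. For small $\xi>0$ it satisfies $\|f-b\|^2\le2\tau\|f\|^2$. Hence $\operatorname{dist}(f,F_\beta)^2\le8\tau\|f\|^2=\frac\eta2\|f\|^2$, and Lemma 1 applies.

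The argument uses only (5), so the blocks can be exchanged. $\square$

### B.2 Intervention on Effect

**Lemma 3.** *Suppose that no intervention on the cause gives a $(\rho_0,\eta)$-reversal. Then there is $c>0$ such that, for every $\beta\le1/N$, an intervention as in (b) gives a $(c\lambda_Y(\beta)/\beta,\eta)$-reversal.*

*Proof.* Write $M=M_Y$, and let $u=q_{1/M}$ be the uniform law. Define a conditional $W$ of $Y$ given $X$ by
$$W(\cdot|0)=q_{\tau\beta},\qquad W(\cdot|1)=u,\qquad W(\cdot|x)=q_{1/(M-1/2)}\quad(x\ge2).$$
We use two references that share this conditional. By modularity, the modules for $Y$ in the order $\to$ are the same at both.

Let $J$ be the score map of these modules, and let $J_1v=(Jv)(1,\cdot)\in L^2(u)$. Let $\Lambda>0$ be the largest eigenvalue of $J_1J_1^*$.

*First reference: $X=1$ is frequent.* Since $\tau\beta<1/M<1/(M-\frac12)$, the law $u$ is a mixture of the rows $x\ne1$ with positive weights $\tilde p$. Give $X$ the law $(1-\xi)\delta_1+\xi\tilde p$. Then $Y$ has law $u$ for every $\xi\in(0,1)$.

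The map $J_1$ sends the parameters of the $i$-th mechanism of $Y$ into $U_i^\leftarrow$. So $J_1J_1^*$ preserves these spaces, and it has a top eigenvector $b$ in one of them. This $b$ is an intervention on the cause for the true order $\leftarrow$, and
$$\langle b,H_\leftarrow b\rangle\le\|H_Y(u)\|_{\rm op}\|b\|^2 .$$

Set $v=J_1^*b/\Lambda$, so that $J_1v=b$ and $|v|^2=\|b\|^2/\Lambda$. The function $Jv-b$ does not depend on $\xi$ and vanishes at $x=1$. Its norm therefore tends to $0$ with $\xi$. By (4), the distance from $b$ to the span of the eigenvectors of $H_\to$ with eigenvalues at least $\tau\Lambda$ is at most $(\sqrt\tau+o(1))\|b\|$.

Lemma 1 applies for small $\xi$. By hypothesis its ratio is below $\rho_0$, which gives
$$\Lambda\le\Lambda_0:=\frac{\rho_0\|H_Y(u)\|_{\rm op}}{\kappa\tau}.$$
The bound $\Lambda_0$ does not depend on $\beta$.

*Second reference: $X=1$ is rare.* Spread a total mass $\tau\beta$ evenly over the states $x\ge2$. Give mass $s$ to $x=1$ and the rest to $x=0$. All states $y\ne0$ then have the same mass, and
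$$P(X=1,Y=y)=s/M,\qquad0<P(X\ne1,Y=y)\le2\tau\beta .$$
Since $M\beta\le1/M_X$, all values $s\in(0,M\beta]$ are admissible. By continuity, one of them gives $Y$ the law $q_\beta$.

Choose a nonzero $b\in F_\beta$ that vanishes at $0$ and sums to zero over the last variable, for each value of the other variables. This is possible because there are at most $k_Y+1+M/K<M$ linear constraints. Set
$$f(x,y)=\mathbf 1\{x=1\}\,b(y).$$
Since $W(\cdot|1)$ is uniform, $f\in U_n^\to$, and $f$ is an intervention as in (b). It is close to $F_\beta$:
$$\|f-b\|^2\le2\tau\beta\sum_yb(y)^2\le\frac{2\tau}{1-2\tau}\|f\|^2\le\frac\eta2\|f\|^2 .$$

Finally, $f$ is orthogonal to the scores of the modules for $X$, and $J^*f=sJ_1^*b$. Therefore
$$\langle f,H_\to f\rangle\le s^2\Lambda\|b\|_{L^2(u)}^2=s\Lambda\|f\|^2\le M\beta\Lambda_0\|f\|^2 .$$
Lemma 1 gives the result with $c=\kappa/(M\Lambda_0)$. $\square$

**Proof of Theorem 1.** Let $R=r_Xr_Y$ and $\rho_0=\kappa\sqrt{R/2}$. By (5), $\rho_0\ge c_\eta\sqrt N$ with $c_\eta=\kappa\tau^3/91$.

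Suppose that (a) fails. Learning curves decrease, so no intervention on the cause gives a $(\rho_0,\eta)$-reversal. For $R\beta\le1/N$, we apply Lemma 2 once in each direction:
$$\lambda_Y(R\beta)\le\frac{\rho_0}\kappa\lambda_X(r_Y\beta)\le\frac{\rho_0^2}{\kappa^2}\lambda_Y(\beta)=\frac R2\lambda_Y(\beta).$$
So $\lambda_Y(\beta)/\beta$ at least doubles each time $\beta$ is divided by $R$. It tends to infinity along $\beta=R^{-j}/N$, and Lemma 3 gives (b). $\square$

### B.3 Tuned Learning Rates

**Proof of Theorem 2.** Fix $j\ge1$ and $\xi\in(0,1)$. We construct finitely many references. Let $\rho$ be the largest ratio $|\ell'_\sigma(0)|/|\ell'_\pi(0)|$ over these references, both choices of $(\pi,\sigma)$ among $\to$ and $\leftarrow$, and all interventions. A tilde marks quantities that include the factors $\gamma_{\pi,i}(P)$.

*A dual inequality.* We have $\langle f,\tilde H_\sigma f\rangle\le\rho\langle f,\tilde H_\pi f\rangle$ on $U_i^\pi$. Let $g$ be centered, let $h$ be its projection onto $U_i^\pi$, and let $f=\tilde H_\pi^{-1}h\in U_i^\pi$. By Cauchy–Schwarz,
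$$\tilde D_\pi(h)^2=\langle f,g\rangle^2\le\langle f,\tilde H_\sigma f\rangle\tilde D_\sigma(g)\le\rho\,\tilde D_\pi(h)\tilde D_\sigma(g).$$
Thus
$$\tilde D_\pi(h)\le\rho\,\tilde D_\sigma(g). \tag{6}$$

*Marginals with two scales.* A block with $M$ states contains at least $M/3$ disjoint pairs of states that differ only in its last variable. Fix two disjoint families $\mathcal A$ and $\mathcal B$, each with $m=\lfloor M/6\rfloor\ge M/11$ of these pairs. We identify a pair with the function $e$ that equals $+1$ and $-1$ on its two states and $0$ elsewhere.

For $0<\alpha,\beta\le1/N$, give mass $\alpha$ to each state covered by $\mathcal A$ and mass $\beta$ to each state covered by $\mathcal B$. Spread the remaining mass evenly over the other states. Under this law, each pair $e$ is an intervention on the last mechanism of the block.

Let $D_X(e)=\langle e,H_X^{-1}e\rangle$. Let $A_X$ and $B_X$ be its averages over $\mathcal A$ and $\mathcal B$, and set $Q_X(\alpha,\beta)=A_X/B_X$. Define the same quantities for $Y$. In this proof, $R=m_Xm_Y\ge N/121$.

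*Merging in both directions.* Give $X$ the law with parameters $(\alpha,\beta)$, and $Y$ the law with parameters $(m_X\alpha,\beta/m_Y)$. Averaging over random signs and over pairs, we find:

- a signed sum $f$ of the pairs in $\mathcal A_X$ with $D_X(f)\ge m_XA_X$;
- a pair $e\in\mathcal A_Y$ with $D_Y(e)\le A_Y$;
- a signed sum $f'$ of the pairs in $\mathcal B_Y$ with $D_Y(f')\ge m_YB_Y$;
- a pair $e'\in\mathcal B_X$ with $D_X(e')\le B_X$.

The vectors $(f,e')(X)$ and $(e,f')(Y)$ have the same law. Couple $X$ and $Y$ so that these vectors coincide, and mix this coupling with the independent one, giving the latter weight $\xi$. At the resulting reference,
$$\mathbb E[e\mid X]=(1-\xi)f,\qquad\mathbb E[e'\mid Y]=(1-\xi)f'.$$
Let $\gamma_X$ and $\gamma_Y$ be the factors of the last mechanism of the first block in $\to$ and $\leftarrow$. Inequality (6) gives
$$(1-\xi)^2\frac{m_XA_X}{\gamma_X}\le\rho\frac{A_Y}{\gamma_Y},\qquad(1-\xi)^2\frac{m_YB_Y}{\gamma_Y}\le\rho\frac{B_X}{\gamma_X}.$$
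Multiplying them cancels the factors:
$$Q_Y(m_X\alpha,\beta/m_Y)\ge\frac{(1-\xi)^4R}{\rho^2}\,Q_X(\alpha,\beta).$$

The same holds with the blocks exchanged. Let $\zeta=R^{-j}$, and let $q^0$ and $q^1$ be the laws of $Y$ with parameters $(\zeta/N,1/N)$ and $(1/N,\zeta/N)$. Chaining $2j$ of these inequalities yields
$$\frac{Q_Y(q^1)}{Q_Y(q^0)}\ge\left(\frac{(1-\xi)^4R}{\rho^2}\right)^{2j}. \tag{7}$$

*One conditional for both ends.* The laws
$$w^0=(1+\zeta)q^0-\zeta q^1,\qquad w^1=(1+\zeta)q^1-\zeta q^0$$
have all entries at least $\zeta^2/N$. Both $q^0$ and $q^1$ are mixtures of them, with weights at least $\zeta/3$. Let $W(\cdot|0)=w^0$ and $W(\cdot|x)=w^1$ for $x\ne0$. We obtain two references with conditional $W$ and with marginals $q^0$ and $q^1$ for $Y$, taking the nonzero states of $X$ equally likely.

Each row of $W$ gives equal mass to the two states of a pair. So every pair $e(Y)$ also lies in $U_n^\to$. Applying (6) in both directions gives
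$$\rho^{-1}\le\tilde D_\leftarrow(e)/\tilde D_\to(e)\le\rho .$$
By (1), $D_\to(e)$ depends only on $W$. The factors $\gamma_{\pi,i}(P)$ cancel in the ratio between the two families. Hence $Q_Y(q^0)$ and $Q_Y(q^1)$ are both within a factor $\rho^2$ of the same number, and the left side of (7) is at most $\rho^4$. We conclude that
$$\rho\ge\big((1-\xi)^2\sqrt N/11\big)^{j/(j+1)}.$$

Taking $\xi$ small and $j$ large gives the first claim. For the second, take $\xi=\frac12$ and note that every probability used is at least $N^{-O(j)}$. $\square$

### B.4 The Upper Bound

**Proof of Theorem 3.** Let $f$ be centered and let $\mu=fP$, a signed measure of total mass zero. Let $\mu_i$ be its marginal on the first $i$ variables of $\pi$, so that $\mu_0=0$. Let $W_i$ be the $i$-th mechanism. The gradient of $\sum_z\mu(z)\log P_\theta(z)$ with respect to the logits of this mechanism is
$$g_i=\mu_i-\mu_{i-1}W_i .$$

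The Sherman–Morrison formula gives
$$g^\top(I+\sqrt Kww^\top)^{-1}g=\min_{c\in\mathbb R}\big(|g-cw|^2+K^{-1/2}c^2\big).$$
Summing over rows, parametrization (2) satisfies
$$\langle f,H_\pi f\rangle=\sum_{i=1}^n\min_{c_{i-1}}\Big(K^{i/2}|g_i-c_{i-1}W_i|^2+K^{(i-1)/2}|c_{i-1}|^2\Big), \tag{8}$$
where $c_{i-1}$ ranges over functions of the first $i-1$ variables.

*The order $\sigma$.* Let $\mu'_j$ be the marginal of $\mu$ on the first $j$ variables of $\sigma$. Choosing $c_{j-1}=-\mu'_{j-1}$ in (8) for $\sigma$ gives
$$\langle f,H_\sigma f\rangle\le2\sum_{j=1}^nK^{j/2}|\mu_j'|^2. \tag{9}$$

*The order $\pi$.* For a function $\nu$ of the first $i$ variables, define $(E_i\nu)(z)=\nu(z_{\le i})P(z_{>i}|z_{\le i})$. Then $E_i(c_{i-1}W_i)=E_{i-1}c_{i-1}$, and telescoping gives $\mu=\sum_iE_ig_i$.

Take the minimizers in (8) and put $c_n=0$. Set $\nu_0=c_0$ and $\nu_i=(g_i-c_{i-1}W_i)+c_i$ for $i\ge1$. Then
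$$\mu=\sum_{i=0}^nE_i\nu_i,\qquad\sum_{i=0}^nK^{i/2}|\nu_i|^2\le2\langle f,H_\pi f\rangle. \tag{10}$$

*Switching order.* Let $S$ be the set of the first $i$ variables of $\pi$, and $T$ the set of the first $j$ variables of $\sigma$. The marginal of $E_i\nu$ on $T$ is $\sum_{z_S}\nu(z_S)P(z_T|z_S)$.

The nonnegative matrix $P(z_T|z_S)$ sums to $1$ over $z_T$. It sums to at most $K^{|S\setminus T|}\le K^{\min(i,n-j)}$ over $z_S$, because an entry vanishes unless $z_S$ and $z_T$ agree on $S\cap T$. By the Schur test, its operator norm is at most $K^{\min(i,n-j)/2}$. Since
$$\min(i,n-j)+\tfrac{j-i}2=\tfrac n2-\tfrac12|i+j-n|,$$
we obtain
$$K^{j/4}|\mu'_j|\le K^{n/4}\sum_{i=0}^nK^{-|i+j-n|/4}\,K^{i/4}|\nu_i| .$$
The matrix $(K^{-|i+j-n|/4})_{i,j}$ has row and column sums at most $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$. A second Schur test, combined with (9) and (10), gives
$$\langle f,H_\sigma f\rangle\le2\cdot144\cdot2\,K^{n/2}\langle f,H_\pi f\rangle=576\sqrt N\,\langle f,H_\pi f\rangle .$$

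*Logit tables with two variables.* Here $\langle f,H_\pi f\rangle=|\mu_1|^2+|\mu-\mu_1W_2|^2$. Since $|\mu_1W_2|\le|\mu_1|$, we have $|\mu|^2\le2\langle f,H_\pi f\rangle$. Since $|\mu_1'|\le\sqrt K|\mu|$, we also have
$$\langle f,H_\sigma f\rangle\le\big(K+(1+\sqrt K)^2\big)|\mu|^2\le4K|\mu|^2 .$$
This gives $C=8K$.

*Learning curves.* The slope bound in (3) follows from $|\ell'_\pi(0)|=2\langle f,H_\pi f\rangle/\|f\|^2$.

Since $(1-e^{-tx})^2\le tx$ for $x\ge0$, we can write $f=e^{-tH_\sigma}f+H_\sigma^{1/2}h$ with $\|h\|^2\le t\|f\|^2$. The operator inequality gives $H_\sigma^{1/2}=H_\pi^{1/2}B$ with $\|B\|_{\rm op}^2\le C$. Applying $e^{-sH_\pi}$ and using $\sup_{x\ge0}xe^{-2sx}=1/(2es)$ proves the second bound in (3).

A reversal with $\eta\le\frac14$ then requires $(\sqrt3-1)/2\le\sqrt{C/(2e\rho)}$, which forces $\rho<2C$.

*Logit tables with $n$ variables.* We extend the independent special case of Le Priol et al. Let $P$ be uniform. Let $f\ne0$ be a centered function of a variable that comes last in $\pi$ and first in $\sigma$. Then $H_\pi f=K^{-n}f$ and $H_\sigma f=K^{-1}f$, so Lemma 1 gives the stated reversal. $\square$

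## C NORMAL ANALYSIS

**Proof of Proposition 2.** Let $e_1,e_2$ be the first two basis vectors of $\mathbb R^K$. Consider the references
$$X\sim\mathcal N(me_2,I),\qquad Y=X_1e_1+V,$$
where $V\sim\mathcal N(0,I)$ is independent of $X$. Neither the law of $Y$ nor the law of $Y$ given $X$ depends on $m$, so the corresponding modules are fixed. Let $\gamma'$ and $\gamma$ be their respective learning-rate factors, which may depend on $m$.

On $U_1^\leftarrow$, the spectrum of $\tilde H_\leftarrow$ lies in $[\gamma'a,\gamma'b]$, for constants $a,b>0$ independent of $m$. The space $U_2^\to$ is spanned by the functions $V_i$, $V_iX_j$ and $V_iV_j-\delta_{ij}$. The score map $J$ of the conditional has fixed coefficients in this basis. Both
$$f_1=Y_2\qquad\text{and}\qquad f_2=Y_2^2-1$$
lie in $U_1^\leftarrow\cap U_2^\to$, because $Y_2=V_2$.

*True order $\to$, intervention $f_2$.* The function $f_2$ is orthogonal to every $V_i$ and $V_iX_j$, so $J^*f_2$ does not depend on $m$. Hence $\langle f_2,\tilde H_\to f_2\rangle=\gamma c\|f_2\|^2$ for a constant $c>0$. Lemma 1 gives a reversal with ratio
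$$\rho_2=\frac{\kappa\gamma'a}{\gamma c}.$$

*True order $\leftarrow$, intervention $f_1$.* This intervention is on the cause. Fix $v$ with $Jv=V_2X_2$. Then $\|J(v/m)-f_1\|=1/m$ and $\|f_1\|=1$.

Let $\tau=\eta/16$. By (4), $f_1$ is within $\sqrt\tau+1/m$ of the span of the eigenvectors of $\tilde H_\to$ with eigenvalues at least $\gamma\tau m^2/|v|^2$. For large $m$, Lemma 1 gives a reversal with ratio
$$\rho_1=\frac{\kappa\gamma\tau m^2}{|v|^2\gamma'b}.$$

The product $\rho_1\rho_2$ is a positive constant times $m^2$, so $\max(\rho_1,\rho_2)\to\infty$. If $\gamma=\gamma'=1$, then $\rho_1\to\infty$. $\square$
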